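# Analytic continuation beyond the optimal set of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Monteiro showed that, under strict complementarity, the weighted central path defined by $X^{1/2}SX^{1/2}=t^2W$ extends analytically beyond $t=0$. This paper studies where the extension goes. We consider strictly feasible problems with nonzero strictly complementary solutions, and weights of condition number less than $3+2\sqrt2$. The path re-enters the interior, and its whole real continuation is primal-dual feasible. The duality gap can turn back at an interior point only when two eigenvalues of $X$ are close, and our criterion for this is sharp for condition numbers up to 3. The main result concerns returns to the optimum. For a nondegenerate problem of order $n$ satisfying a simple-spectrum condition, the continuation passes through the optimal solution at most $2^{n-2}$ times. There are such problems for which it does so $2^{n-o(n)}$ times, without retracing itself, for weights arbitrarily close to the identity. We also find, for $n\ge3$, the least possible number of real solutions of the continued equations at a regular level.

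**Key words:** Weighted central path, analytic continuation, central curve, matrix square root, semidefinite programming.

**AMS subject classification:** 90C22, 90C51, 14P25, 15A24

## 1 Introduction

Consider the primal-dual pair of semidefinite programming (SDP) problems

$$(P)\qquad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\tag{1}$$

$$(D)\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},\tag{2}$$

where $C,X,S$ belong to the space $\mathcal S^n$ of real symmetric matrices and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. For a weight $W\succ0$, the weighted central path consists of the solutions of

$$\mathcal AX=b,\qquad S\in C+\operatorname{Im}\mathcal A^*,\qquad X^{1/2}SX^{1/2}=\nu W,\qquad X,S\succ0,\tag{3}$$

for $\nu>0$. Monteiro and Zanjácomo [15] proved that the path is well defined if $W$ is close enough to a multiple of the identity. Lu and Monteiro [12] proved that, under strict complementarity, it is an analytic function of $t=\sqrt\nu$ at $t=0$. The path therefore continues past the optimal solution. Our objective is to find out where it goes, and whether it comes back.

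For $W=I$ the path is analytic in $\nu$ at $0$ (Halická [9]) and leaves the cone when $\nu$ becomes negative. Preiß and Stoer [17] proved analyticity in $\nu$ for the weighted paths of the map $(XS+SX)/2$. Further results on analyticity at the limit point are due to Chua [4], Trnovská and Halická [18], and Mohammad-Nezhad, Sampourmahani and Terlaky [13]. These works describe a neighborhood of the limit point.

Global results concern the Zariski closure of the ordinary central path, called the central curve. De Loera, Sturmfels and Vinzant [5] described it for linear programming, where it runs through many regions of the arrangement of constraint hyperplanes. For SDP, its degree was studied by Hoşten, Shankar and Torres [11] and by Basu and Mohammad-Nezhad [2]. The latter also observed branches that approach the optimum from outside the cone. We know of no earlier global study of the continuation of (3).

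This continuation behaves quite differently from the central curve. At $t=0$ the square root of $X$ becomes indefinite, while $X$ itself stays positive semidefinite. Our results are the following.

- The whole continuation is feasible (Section 3). If only scalar matrices commute with both $W$ and some point of the primal path, then $X$ and $S$ are definite at all but finitely many real points of the Zariski closure.
- The parameter $t$ keeps decreasing as long as a spectral gap of $X$ stays open (Section 4). The size of the required gap depends only on $W$. This gives an explicit interval of analyticity, where [12] gives an unspecified one.
- Once the gap closes, the curve can return to the optimum with another square root (Section 5). Under nondegeneracy and a simple-spectrum condition, the largest possible number of passages through the optimum lies between $2^{n-o(n)}$ and $2^{n-2}$. This is the main result.
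- For $n\ge3$, the least possible number of real solutions at a regular level is $2^{\lceil n/2\rceil}$ (Section 6).

Section 2 contains the assumptions and defines the continuation. Section 7 lists some remaining questions.

### 1.1 Notation

We write $X\bullet Y=\operatorname{tr}(X^TY)$, $\|X\|_F=(X\bullet X)^{1/2}$ and $[X,Y]=XY-YX$. The eigenvalues of $X\in\mathcal S^n$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $\kappa(W)=\lambda_1(W)/\lambda_n(W)$. A matrix $J\in\mathcal S^n$ with $J^2=I$ is called an involution. The variable $y$ is suppressed.

## 2 Preliminaries

In this section we rewrite (3) as a polynomial system and define the continuation. The following assumptions hold in Sections 2–5.

**A.1** $\mathcal A$ is onto.

**A.2** There is a feasible pair $(X^0,S^0)$ with $X^0,S^0\succ0$.

**A.3** There is an optimal pair $(X^*,S^*)$ with $X^*+S^*\succ0$, $X^*\ne0$ and $S^*\ne0$.

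**A.4** $W\succ0$ and $\kappa(W)<3+2\sqrt2$.

Assumption A.4 describes exactly the weights admitted in [12]. Put $r=\operatorname{rank}X^*$, so that $0<r<n$. Subscripts $B$ and $N$ refer to blocks with respect to the ranges of $X^*$ and $S^*$.

The next statement collects Propositions 2.1, 3.3 and 3.4 and Theorem 3.11 of [12], in the feasible case. Part i) rests on [14, 15].

**Proposition 2.1** *i) For every $\nu>0$, system (3) has a unique solution $(X(\nu,W),S(\nu,W))$. Its Jacobian is nonsingular there, so the solution is analytic in $(\nu,W,b,C)$.*

*ii) The matrix $U(t)=X(t^2,W)^{1/2}$, $t>0$, has the form*

$$U(t)=\begin{bmatrix}\tilde U_B(t)&t\tilde U_{BN}(t)\\ t\tilde U_{BN}(t)^T&t\tilde U_N(t)\end{bmatrix},\tag{4}$$

*where $\tilde U_B,\tilde U_{BN},\tilde U_N$ are analytic at $0$ and $\tilde U_B(0),\tilde U_N(0)\succ0$.*

By (4), $U(t)=R(t)\operatorname{diag}(I,tI)$ with $R$ analytic and $R(0)$ invertible. Hence $T(t)=tU(t)^{-1}$ is also analytic at $0$. The symmetric matrices $U(t)$ and $T(t)$ satisfy

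$$\mathcal A(U^2)=b,\qquad TWT\in C+\operatorname{Im}\mathcal A^*,\qquad UT=tI.\tag{5}$$

With every solution $(U,T,t)$ of (5) we associate $X=U^2$ and $S=TWT$.

**Lemma 2.2** *i) For every real solution of (5), the pair $(X,S)$ is feasible and $X\bullet S=t^2\operatorname{tr}W$. It is strictly feasible if $t\ne0$ and optimal if $t=0$.*

*ii) The real solutions with $t$ in a bounded set form a bounded set.*

*iii) For $t\ne0$, the real solutions are given by $U=JX^{1/2}$ and $T=tU^{-1}$, where $J$ is an involution such that*

$$X=X(t^2,JWJ),\qquad [J,X]=0.\tag{6}$$

*Proof.* Statement i) follows from $UT=TU=tI$. The identity $(X-X^0)\bullet(S-S^0)=0$ gives

$$X\bullet S^0+X^0\bullet S=t^2\operatorname{tr}W+X^0\bullet S^0.\tag{7}$$

This bounds $X$ and $S$, and hence $U$ and $T$. For iii), write the invertible matrix $U$ as $JX^{1/2}$, where $J$ is its matrix sign. Then $USU=t^2W$ is equivalent to $X^{1/2}SX^{1/2}=t^2JWJ$, and $JWJ$ satisfies A.4. ∎

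The arc $\{(U(t),T(t),t):t>0\}$ is analytic and semialgebraic. Its complex Zariski closure $\mathcal Z$ is therefore an irreducible curve defined over $\mathbb R$. Let $\hat{\mathcal Z}$ be its nonsingular projective model. The real points of $\hat{\mathcal Z}$ form finitely many disjoint circles, on which $U,T,t$ are real meromorphic functions.

**Definition 1** *The continuation $\Gamma$ is the connected component, containing the lifted path, of the set of real points of $\hat{\mathcal Z}$ at which $t$ is finite. A passage is a point of $\Gamma$ with $t=0$. A critical point is a point of $\Gamma$ with $t\neq0$ and $dt=0$.*

Since $t$ is unbounded on $\Gamma$, this set is an open arc, and $|t|\to\infty$ at both ends. It is what one obtains by following the path analytically as far as possible. Indeed, an analytic immersion of an interval into the real solution set of (5) that extends a piece of the path lies in $\mathcal Z$, by the identity theorem. It lifts to an immersion into $\Gamma$, which is necessarily injective.

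We call a solution of (5) *regular* if the differential of (5) with respect to $(U,T)$ is injective. Applying the implicit function theorem to a square subsystem shows the following. Near a regular point of $\mathcal Z$, the solution set coincides with $\mathcal Z$ and is the graph of an analytic function of $t$.

## 3 Feasibility of the continuation

In this section we show that $\Gamma$ never leaves the feasible set. Part of the result uses the following irreducibility condition.

**(I)** For some $\nu>0$, only scalar matrices commute with both $X(\nu,W)$ and $W$.

This is an open rank condition. In particular, it holds for $W=I+\epsilon E$ and all small $\epsilon\neq0$ if only scalar matrices commute with both $X(\nu,I)$ and $E$.

**Theorem 3.1** *i) The functions $U,T,X,S$ are analytic on $\Gamma$. There are finitely many passages. The pair $(X,S)$ is optimal at each of them and strictly feasible elsewhere. Just after the passage in Proposition 2.1, $U$ has exactly $n-r$ negative eigenvalues.*

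*ii) Under (I), the map $(X,S)$ is injective on $\Gamma$ outside a finite set.*

*iii) Under (I), both $X$ and $S$ are positive or negative definite at all but finitely many real points of the Zariski closure of $\{(X(\nu,W),S(\nu,W)):\nu>0\}$. If the primal feasible set is bounded, then $X$ is strictly feasible at these points.*

Two lemmas precede the proof. System (5) is invariant under the *sign changes*

$$(U,T,t)\mapsto(\alpha U,\beta T,\alpha\beta t),\qquad \alpha,\beta\in\{\pm1\}.$$

**Lemma 3.2** *A nontrivial sign change maps only finitely many points of the image of $\Gamma$ into that image.*

*Proof.* Otherwise it preserves the irreducible curve $\mathcal Z$ and induces an automorphism of $\hat{\mathcal Z}$. This automorphism permutes the components in Definition 1 and maps some point of $\Gamma$ into $\Gamma$. It therefore preserves $\Gamma$.

A continuous self-inverse map of an interval has a fixed point. At that point $U=0$ or $T=0$, since both are finite on $\Gamma$ by Lemma 2.2 ii). Thus $X=0$ or $S=0$ is feasible, and the corresponding optimal set is a cone. That set is bounded by A.2, so it equals $\{0\}$. This contradicts A.3. ∎

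**Lemma 3.3** *Let two complex solutions $(U,T,t)$ and $(U',T',t')$ of (5), with $t\neq0$, give the same pair $(X,S)$. If only scalar matrices commute with both $X$ and $W$, then the two solutions differ by a sign change.*

*Proof.* The identity $\operatorname{tr}(XS)=t^2\operatorname{tr}W$ gives $t'=\pm t$. Moreover,

$$U(SX)U^{-1}=t^2W=U'(SX)U'^{-1}.$$

Hence $U'U^{-1}$ commutes with $W$. It also commutes with $X$, so it is scalar. Now $U'^2=U^2$ gives $U'=\pm U$. ∎

*Proof of Theorem 3.1.* By Lemma 2.2 ii), $U$ and $T$ have no poles on $\Gamma$. The nonconstant function $t$ has finitely many zeros on $\hat{\mathcal Z}$. In (4), the Schur complement of the $B$ block is $t\tilde U_N(0)+O(t^2)$, which is negative definite for small $t<0$. Together with Lemma 2.2 i), this proves i).

Under (I), the commutation hypothesis of Lemma 3.3 holds at all but finitely many points of $\mathcal Z$. The map $\hat{\mathcal Z}\to\mathcal Z$ is injective outside a finite set. Statement ii) now follows from the two lemmas.

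All but finitely many points of the closure in iii) come from points of $\mathcal Z$ at which Lemma 3.3 applies. If $(X,S)$ is real, the complex conjugate solution gives the same pair, so $\bar U=\pm U$ and $t^2$ is real. Thus $U=V$ or $U=iV$ with $V\in\mathcal S^n$ invertible. Consequently

$$X=\pm V^2,\qquad S=\pm t^2V^{-1}WV^{-1},$$

and both matrices are definite. If $X\prec0$, then $X^0-X\succ0$ is a recession direction of the primal feasible set. ∎

When $W_{BN}\ne0$, the derivative of $(X,S)$ with respect to $t$ at the first passage is nonzero [12, Corollary 4.3]. The rate $\Theta(\sqrt\nu)$ found there is thus the rate at which a smooth feasible curve grazes the boundary.

## 4 Critical points and the interval of analyticity

In this section we locate the points at which $t$ can turn back. With $\kappa=\kappa(W)$, define

$$\omega=\kappa\quad\text{if }\kappa\le3,\qquad\quad \omega=\frac{\sqrt8+\sqrt{\kappa-1}}{\sqrt8-\sqrt{\kappa-1}}\quad\text{if }\kappa>3.$$

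**Theorem 4.1** *A real solution of (5) with $t\ne0$ is regular unless $U$ has eigenvalues $u>0>v$ with*

$$1/\omega\le u/|v|\le\omega.\tag{8}$$

*In particular, (8) holds at every critical point of $\Gamma$. For each $\kappa\in(1,3]$, this last assertion fails if $\omega$ is replaced by a smaller number.*

The proof refines the orthogonality argument of Monteiro and Tsuchiya [14] by means of the following inequality.

**Lemma 4.2** *Let $Z=H+K$, where $H$ is symmetric and $K$ is skew-symmetric, and put $\zeta=(\omega-1)/(\omega+1)$. If $\|H\|_F>\zeta\|K\|_F$, then $\operatorname{tr}(HZW)>0$.*

*Proof.* The case $\kappa=1$ is clear. Otherwise, scale and diagonalize $W$ so that its eigenvalues $w_i$ lie in $[1-\gamma,1+\gamma]$, where $\gamma=(\kappa-1)/(\kappa+1)$. Then

$$\operatorname{tr}(HZW)=\sum_{i,j}\Big(\frac{w_i+w_j}2H_{ij}^2+\frac{w_j-w_i}2H_{ij}K_{ij}\Big).$$

Put $(\alpha,\beta)=(1/2,\gamma^2/2)$ if $\kappa\le3$, and $(\alpha,\beta)=(1-\gamma,\gamma/4)$ otherwise. In both cases $\beta=\alpha\zeta^2$. With $d=|w_i-w_j|/2\in[0,\gamma]$, the $(i,j)$ term is at least

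$$\Big(1-\gamma+d-\frac{d^2}{4\beta}\Big)H_{ij}^2-\beta K_{ij}^2.$$

The coefficient of $H_{ij}^2$ is concave in $d$ and is at least $\alpha$ at $d=0$ and at $d=\gamma$. Hence the sum is at least $\alpha(\|H\|_F^2-\zeta^2\|K\|_F^2)$. ∎

**Example 4.3** Let $n=2$, and minimize $X_{22}$ subject to $X_{11}=1$. The dual constraints are $S_{12}=0$ and $S_{22}=1$. Let $W$ have diagonal entries $w_1,w_2$ and off-diagonal entry $\epsilon>0$. Put

$$\rho=w_1\sin^2\theta-2\epsilon\sin\theta\cos\theta+w_2\cos^2\theta.$$

Substitution shows that (5) is solved by

$$U=\begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&\dfrac{w_2\cos\theta-\epsilon\sin\theta}{\epsilon\cot\theta-w_1}\end{bmatrix},\qquad t=\frac{\sqrt\rho}{\epsilon\cot\theta-w_1}.$$

Let $\theta_0=\arctan(\epsilon/w_1)$. The weighted path corresponds to $0<\theta<\theta_0$, the passage to $\theta=0$, and $\Gamma$ to $\theta_0-\pi<\theta<\theta_0$.

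*Proof of Theorem 4.1.* Let $(\dot U,\dot T)$ lie in the kernel of the differential, and put $Z=\dot UU^{-1}=H+K$. Then

$$U^{-1}\dot XU^{-1}=2H,\qquad U\dot SU=-t^2(ZW+WZ^T).$$

Since $\dot X\in\ker\mathcal A$ and $\dot S\in\operatorname{Im}\mathcal A^*$, we have $0=\dot X\bullet\dot S=-4t^2\operatorname{tr}(HZW)$. In an eigenbasis of $U$,

$$H_{ij}=\frac{u_i+u_j}{2u_iu_j}\,\dot U_{ij},\qquad K_{ij}=\frac{u_i-u_j}{2u_iu_j}\,\dot U_{ij}.$$

If no pair satisfies (8), then $|u_i+u_j|>\zeta|u_i-u_j|$ for all $i,j$. Lemma 4.2 then forces $\dot U=0$, and hence $\dot T=0$.

For sharpness, use Example 4.3 with weights that have eigenvalues $\kappa,1$ and tend to $\operatorname{diag}(\kappa,1)$. On $(\theta_0-\pi,-\pi/2]$ we have

$$|t|=\frac{\sqrt\rho}{w_1-\epsilon\cot\theta},\qquad \rho\ge1,\quad w_1\le\kappa,\quad\cot\theta\ge0.$$

For fixed $\theta$, this tends to $\kappa^{-1}(1+(\kappa-1)\sin^2\theta)^{1/2}$. The minimum of $|t|$ on the interval therefore tends to $1/\kappa$. At a minimizer it follows that $\rho\to1$ and $\epsilon\cot\theta\to0$, so $\theta\to-\pi$. The minimizers are thus eventually interior, and hence critical points. Along them $U\to\operatorname{diag}(-1,1/\kappa)$. ∎

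The theorem yields an interval of analyticity that can be read off the ordinary central path.

**Corollary 4.4** *Let $\delta=\|W-I\|_F<1/2$, and suppose that*

$$\lambda_r(X(\nu,I))>\frac{\kappa(W)^2}{1-2\delta}\,\lambda_{r+1}(X(\nu,I))\qquad\text{for }0<\nu\le\nu_0.$$

*Then the weighted path extends analytically in $t$ to $[-\sqrt{\nu_0},\infty)$.*

*Proof.* Here $\omega=\kappa<3$. After the first passage, $t$ decreases along $\Gamma$ until a critical point is met. Suppose that this happens at some $t\ge-\sqrt{\nu_0}$.

Consider the ratio of the least positive eigenvalue of $U$ to the largest modulus of a negative one. It tends to infinity as $t\uparrow0$, and it is at most $\kappa$ at the critical point. So it equals $\kappa$ at some $t\in[-\sqrt{\nu_0},0)$, and there $\lambda_r(X)=\kappa^2\lambda_{r+1}(X)$.

By (6), $\|t^{-2}X^{1/2}SX^{1/2}-I\|_F=\delta$. The Newton decrement at $X$ of $t^{-2}C\bullet X-\log\det X$, on the primal affine space, is therefore at most $\delta$. By [16, Theorem 4.1.13], the minimizer lies within $\delta/(1-\delta)$ of $X$ in the local norm at $X$. Hence

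$$(1-2\delta)X\preceq(1-\delta)X(t^2,I)\preceq X,$$

which contradicts the hypothesis. ∎

## 5 The number of passages through the optimum

In this section we prove the main result. We call the problem *nondegenerate* if

$$\Delta X\in\ker\mathcal A,\quad \Delta S\in\operatorname{Im}\mathcal A^*,\quad \Delta X\,S^*+X^*\Delta S=0\quad\Longrightarrow\quad\Delta X=\Delta S=0.\tag{9}$$

Under A.3, this follows from the usual primal and dual nondegeneracy conditions [1]. It implies that the optimal pair is unique.

**Theorem 5.1** *i) If the problem is nondegenerate, and $X_B^*$ and $W_NS_N^*$ have simple eigenvalues, then $\Gamma$ has at most $2^{n-2}$ passages.*

*ii) For every sufficiently large $n$ there are a problem of order $n$, a matrix $E\in\mathcal S^n$ and a number $\epsilon_n>0$ with the following property. For $W=I+\epsilon E$ with $0<\epsilon<\epsilon_n$, Assumptions A.1–A.4, condition (I) and the hypotheses of i) hold, and $\Gamma$ has at least*

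$$2^{\,n-O(n\log\log n/\log n)}$$

*passages.*

By Theorem 3.1 ii), these passages take place along distinct branches in $(X,S)$-space. We first prove the upper bound. The construction for ii) occupies the rest of the section.

**Lemma 5.2** *Under the hypotheses of Theorem 5.1 i), system (5) has exactly $2^n$ real solutions with $t=0$, and all of them are regular.*

*Proof.* Such a solution has $(X,S)=(X^*,S^*)$. Hence $U=\operatorname{diag}(U_B,0)$ and $T=\operatorname{diag}(0,T_N)$. With $\hat T=W_N^{1/2}T_NW_N^{1/2}$, the equations become

$$U_B^2=X_B^*,\qquad \hat T^2=W_N^{1/2}S_N^*W_N^{1/2}.$$

They have $2^r\cdot2^{n-r}$ symmetric solutions.

Let $(\dot U,\dot T)$ lie in the kernel of the differential. Differentiating $XS=U(UT)WT$ gives $\dot XS^*+X^*\dot S=0$, so $\dot X=\dot S=0$ by (9). The equation $\dot UT+U\dot T=0$ gives

$$\dot T_B=0,\qquad\dot U_N=0,\qquad\dot U_{BN}T_N+U_B\dot T_{BN}=0.$$

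From $\dot X=0$ we get $\dot U_{BN}=0$ and $U_B\dot U_B+\dot U_BU_B=0$. The eigenvalues of $U_B$ have distinct nonzero moduli, so $\dot U_B=0$. Only $\dot T_N$ remains, and the same argument applied to $\hat T$ and $\dot S_N=0$ shows that it vanishes. ∎

*Proof of Theorem 5.1 i).* By regularity, each solution in Lemma 5.2 corresponds to at most one passage. The solutions form $2^{n-2}$ orbits under sign changes. Suppose that $\Gamma$ meets two members of one orbit. The real solution set is a single arc near each of them, so a sign change maps an arc of $\Gamma$ into $\Gamma$. This contradicts Lemma 3.2. ∎

For the lower bound, we record the signs of the eigenvalues of $U$, ordered by increasing modulus, as a word. A passage will change the first letter, and a turn of the curve will exchange two adjacent letters. The exchanges are controlled by the other letters, as in the conservative logic of Fredkin and Toffoli [8].

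A *flip* of a word $w\in\{\pm1\}^p$ changes the sign of $w_1$. A *rule at position $j$* prescribes the values of some letters other than $w_j,w_{j+1}$. It is *active* at $w$ if $w$ has those values and $w_j\ne w_{j+1}$. Applying it exchanges $w_j$ and $w_{j+1}$.

We use the following theorem of Buck and Wiedemann [3] and Eades, Hickey and Read [6]. *If $h$ is even and $k$ is odd, the words of length $h$ with $k$ minus signs can be listed, once each, so that consecutive words differ by an exchange of adjacent letters.*

**Lemma 5.3** *Let $h\equiv2\pmod4$, $q\ge1$ and $p=4+qh$. There are a set of rules, with at most $p-j+2^h$ rules at each position $j<p$, and a sequence of words starting at $(+,\dots,+)$, such that:*

*i) the steps are alternately flips and applications of rules, beginning and ending with a flip;*

*ii) exactly one rule is active at each word other than the first and the last;*

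*iii) the number of flips is at least $\big(2^h/(2h+2)\big)^q$.*

*Proof.* The sequence has two stages.

*Loading.* For $j=p,p-2,\dots,2$ in turn, move a minus sign from position $1$ to position $j$ by $j-1$ exchanges, each preceded by a flip. The first flip creates the minus sign, and the first exchange restores $w_1=+$. The remaining $j-2$ flips are even in number, so the next round again starts with $w_1=+$.

Each exchange increases $\sum_{i:\,w_i=-1}(i-1)$ by one, and flips preserve this sum. All the words are therefore distinct. For each exchange, introduce a rule prescribing all other letters. This uses at most $p-j$ rules at position $j$. The final word has its minus signs at the even positions. It is the only word of this stage with $w_2=w_4=-1$.

*Counting.* Divide positions $5,\dots,p$ into $q$ blocks of length $h$. Each contains $h/2$ minus signs, an odd number. Start from the alternating word in the listing quoted above, and go in the longer direction. This gives a list of

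$$L\ge\frac12\binom h{h/2}\ge\frac{2^h}{2h+2}$$

distinct states for each block.

Now form a reflected Gray code. Let $P_0$ be the path $+,-$ for the letter $w_1$. To form $P_a$, take one copy of $P_{a-1}$ for each of the $L$ states of block $a$. Join consecutive copies alternately at the last and at the first vertex of $P_{a-1}$. The path $P_q$ starts at the loaded word and contains the flip at every vertex. Its steps therefore alternate, and $L^q$ of them are flips.

For each of the $L-1$ joins in $P_a$, introduce a rule prescribing $w_1,\dots,w_4$, all blocks below $a$, and the unchanged letters of block $a$. On the vertices of $P_q$, these rules are active exactly at the endpoints of its exchanges. There are fewer than $2^h$ of them at each position.

The counting rules all require $w_2=w_4=-1$, and none is active at the first vertex of $P_q$. The loading rules are active only at loading words. Hence the two stages do not interfere, and ii) holds. ∎

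We next describe the problem. Let $x_1<\dots<x_{n-1}$ be primes, and let $D(\tau)$ be the diagonal matrix with entries

$$d_i(\tau)=x_i-x_1+\tau/x_i\quad(i<n),\qquad d_n(\tau)=x_{n-1}+\tau.$$

For $\tau\ge0$, the entry $d_n$ is the largest. For $i<k<n$, the lines $d_i$ and $d_k$ cross at $\tau_{ik}=x_ix_k$, and these values are distinct. At $\tau_{ik}$,

$$d_l-d_i=(x_l-x_i)(x_l-x_k)/x_l\qquad(l<n).$$

The two crossing lines thus occupy positions $j=k-i$ and $j+1$ in increasing order. In particular, there are $n-1-j$ crossings at position $j$.

To each crossing attach a linear form $f_{ik}(\sigma)=\sum_{l<n}f_{ikl}\sigma_l$, to be chosen later, and put

$$a_{ikl}=f_{ikl}\big/\sqrt{d_l(\tau_{ik})d_n(\tau_{ik})}.$$

For $\eta>0$ and $l<n$, define $A_l\in\mathcal S^n$ by $(A_l)_{ln}=1$ and $(A_l)_{ik}=\eta a_{ikl}$ for $i<k<n$. Its other entries on and above the diagonal are zero. The problem is

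$$\min\Big\{\tau:\ X=D(\tau)+\sum_{l<n}z_lA_l\succeq0\Big\}.\tag{10}$$

It has the form (1), with $\mathcal A$ onto and $C=x_1e_1e_1^T$. Its dual constraints are $D'\bullet S=1$ and $A_l\bullet S=0$ for $l<n$. Its ordinary central path is

$$X=D(\tau),\qquad S=\nu(\tau)D(\tau)^{-1},\qquad \nu(\tau)=\Big(\sum_i d_i'/d_i(\tau)\Big)^{-1},$$

where $\nu'>0$ and $\nu(\tau)=\tau+O(\tau^2)$. Hence A.2 and A.3 hold, with $X^*=D(0)$, $S^*=C$ and $N=\{1\}$. Finally, let

$$E=\sum_{l<n}(e_le_n^T+e_ne_l^T),\qquad Y(J,\tau)=\frac{\partial}{\partial\epsilon}X(\nu(\tau),I+\epsilon JEJ)\Big|_{\epsilon=0}.$$

**Lemma 5.4** *i) If the matrix $(a_{1kl})_{2\le k,l\le n-1}$ is nonsingular, then (10) is nondegenerate.*

*ii) If $\sigma\in\{\pm1\}^n$ and $\sigma_n=1$, then $Y(\operatorname{diag}\sigma,\tau_{ik})_{ik}=\eta f_{ik}(\sigma)+O(\eta^3)$ as $\eta\downarrow0$.*

*Proof.* The hypothesis of (9) gives $\Delta X_N=0$, $\Delta S_B=0$ and $x_1\Delta X_{BN}+X_B^*\Delta S_{BN}=0$. Since $\Delta X\bullet\Delta S=0$, both off-diagonal blocks vanish. The first column of $\Delta X$ is therefore zero, which gives $\Delta\tau=0$ and $\Delta z=0$. Then $D'\bullet\Delta S=0$ gives $\Delta S_N=0$.

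For ii), put $J=\operatorname{diag}\sigma$ and write $Y=\dot\tau D'+\sum_l\dot z_lA_l$. Differentiating $A_l\bullet S=0$ with respect to $\epsilon$ gives

$$A_l\bullet D^{-1}YD^{-1}=A_l\bullet D^{-1/2}JEJD^{-1/2}=2\sigma_l/\sqrt{d_ld_n}.$$

The left side equals $2\dot z_l/(d_ld_n)+O(\eta^2\|\dot z\|)$. Hence $\dot z_l=\sigma_l\sqrt{d_ld_n}+O(\eta^2)$. The claim follows from $Y_{ik}=\eta\sum_la_{ikl}\dot z_l$. ∎

For $\epsilon=0$, each sign vector $\sigma$ gives a *strand* of solutions

$$U=\operatorname{diag}(\sigma)D(\tau)^{1/2},\qquad t^2=\nu(\tau).$$

By Theorem 4.1, a strand is regular for $\tau>0$, except at crossings $\tau_{ik}$ with $\sigma_i\ne\sigma_k$. At such a crossing it meets a circle of square roots of $D(\tau_{ik})$. The next lemma shows how the weight resolves this configuration. The argument is the classical small perturbation of a nodal curve, which goes back to Harnack [10].

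**Lemma 5.5** *Let $\sigma_i\ne\sigma_k$, and obtain $\sigma'$ by exchanging these two signs. Suppose that*

$$g=Y(\operatorname{diag}\sigma,\tau_{ik})_{ik}\ne0,\qquad g'=Y(\operatorname{diag}\sigma',\tau_{ik})_{ik}\ne0.$$

*For small $\epsilon>0$, the real solutions near the circle form two embedded analytic arcs. Each enters along the strand $\sigma$ and leaves along the strand $\sigma'$. Its two ends lie on opposite sides of $\tau_{ik}$ if $gg'>0$, and on the same side if $gg'<0$.*

*Proof.* By symmetry, assume $\sigma_i=1$. Obtain $J_\phi$ from $\operatorname{diag}\sigma$ by replacing its $\{i,k\}$ block with

$$\begin{bmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{bmatrix}.$$

The circle consists of the matrices $J_\phi D(\tau_{ik})^{1/2}$. The two strands correspond to $\phi=0$ and $\phi=\pi$. By (6), we must solve $[J,M]=0$, where

$$M=X(\nu(\tau),I+\epsilon JEJ)=D(\tau)+\epsilon Y(J,\tau)+O(\epsilon^2).$$

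The only coincidence among the entries of $D(\tau_{ik})$ is $d_i=d_k$. The implicit function theorem therefore gives an analytic skew-symmetric $K(M)$, with $K_{ik}=0$, such that $\hat M=e^{-K}Me^K$ is diagonal apart from its $(i,k)$ and $(k,i)$ entries. Moreover, $K=0$ when $M$ is diagonal.

An involution near the circle $\{J_\phi\}$ commutes with $M$ if and only if, for some $\phi$,

$$J=e^{K(M)}J_\phi e^{-K(M)}\qquad\text{and}\qquad[J_\phi,\hat M]=0.$$

At $\epsilon=0$, the right side of the first equation does not depend on $J$. This equation thus determines $J=J_\phi+O(\epsilon)$ as an analytic function of $(\phi,\tau,\epsilon)$. For small $\epsilon$, the map $(\phi,\tau)\mapsto(J,\tau)$ is an embedding.

Use $\xi=d_i(\tau)-d_k(\tau)$ as a coordinate in place of $\tau$. The remaining equation is $\psi=0$, where

$$\begin{aligned}\psi&=(\hat M_{ii}-\hat M_{kk})\sin\phi-2\hat M_{ik}\cos\phi\\ &=\xi\sin\phi+\epsilon\big[(Y_{ii}-Y_{kk})\sin\phi-2Y_{ik}\cos\phi\big]+O(\epsilon^2).\end{aligned}$$

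Here we used that $[D,K]$ has zero $\{i,k\}$ block.

For $\epsilon=0$, the zero set consists of the circle $\xi=0$ and the segments $\phi=0,\pi$. It is regular except at two nondegenerate saddles. For small $\epsilon$, the critical values at these saddles are $-2\epsilon g+O(\epsilon^2)$ and $2\epsilon g'+O(\epsilon^2)$. By the Morse lemma with parameters, the first node is smoothed through the quadrants where $\xi\sin\phi$ has the sign of $g$. The second is smoothed through those where it has the sign of $-g'$.

The half circle $0<\phi<\pi$ therefore joins the half strand $\{\phi=0,\ g\xi>0\}$ to the half strand $\{\phi=\pi,\ g'\xi<0\}$. The other half circle joins the other two half strands. ∎

*Proof of Theorem 5.1 ii).* Let $h$ be the largest integer with $h\equiv2\pmod4$ and $2^h\le\sqrt n$. Put

$$q=\lfloor(n-5-2^h)/h\rfloor,\qquad p=4+qh.$$

Then $p-j+2^h\le n-1-j$. We can thus assign the rules of Lemma 5.3 to distinct crossings at their respective positions.

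*Choice of the data.* The word of a strand at a given $\tau$ lists its signs in increasing order of $d_i(\tau)$. We shall meet only words whose letters beyond position $p$ are all $+$.

Consider a crossing $\tau_{ik}$ at a position $j\le p$. Let $c$ be the index of the highest of the lines $d_1,\dots,d_{n-1}$ there. Then $c\notin\{i,k\}$, and $\sigma_c=1$ for all our words. If the crossing carries no rule, put $f_{ik}=\sigma_c$. If it carries a rule, the rule prescribes signs $\pi_l$ for a set $\mathcal I$ of lines, namely those occupying the prescribed positions at $\tau_{ik}$. Put

$$f_{ik}(\sigma)=\sigma_i+\sum_{l\in\mathcal I}(\sigma_c-\pi_l\sigma_l).$$

This equals $\sigma_i$ plus twice the number of violated prescriptions. In both cases $f_{ik}$ is an odd integer on our words. Exchanging opposite signs $\sigma_i,\sigma_k$ changes its sign exactly when the crossing carries an active rule. At crossings with position $j>p$ the two signs are equal, and we put $f_{ik}=0$.

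Add $\mu\sigma_k$ to each form $f_{1k}$, with $0<\mu<1$. This changes none of the signs just described. For all but finitely many $\mu$, it makes the matrix in Lemma 5.4 i) nonsingular. Now fix $\eta$ so small that, by Lemma 5.4 ii), $Y_{ik}$ has the sign of $f_{ik}$ in each of the finitely many cases that occur.

The problem is nondegenerate, $X_B^*$ has simple eigenvalues, and the $N$ block has order one. For a noncrossing value $\tau>0$, only scalar matrices commute with both $D(\tau)$ and $E$. Hence (I), A.4 and the hypotheses of i) hold for small $\epsilon>0$.

*Behavior at $t=0$.* For $\epsilon=0$, the first eigenvalue on a strand is $\pm t/\sqrt{x_1}+O(t^3)$. The strand thus continues analytically through $t=0$, and its word undergoes a flip.

This arc persists for small $\epsilon$. To see this, put $\Omega=UT-TU$ and note that

$$U\Omega+\Omega U=[U,\ UT+TU-2tI].$$

Near the passage, the eigenvalues of $U$ have distinct moduli, so $\Omega\mapsto U\Omega+\Omega U$ is invertible on skew-symmetric matrices. Replacing $UT=tI$ by $UT+TU=2tI$ therefore changes neither the solutions nor the kernel of the differential. The new system is square, and its Jacobian is nonsingular by Lemma 5.2. The implicit function theorem applies.

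*Following the curve.* Compact regular pieces of strands also persist for small $\epsilon$. Follow the weighted path downward along the all-plus strand. Three kinds of events occur.

- At $t=0$ the word is flipped, and $\tau$ starts to increase.
- At a crossing without an active rule, the curve keeps its direction and its word. If the two signs are equal, this holds by regularity. Otherwise, Lemma 5.5 exchanges the signs of the two lines while the lines exchange their order.
- At a crossing with an active rule, Lemma 5.5 reverses the direction and applies the rule to the word.

By Lemma 5.3 ii), after each flip but the last the curve rises to the unique crossing with an active rule. It turns there and descends to $t=0$, since no other rule is active at the new word. It therefore runs through the whole sequence of Lemma 5.3.

Only finitely many local arcs are involved, so one $\epsilon_n>0$ serves for all of them. They fit together by local uniqueness on the regular parts of the strands. The result is an analytic immersed curve extending the path, and hence a subarc of $\Gamma$. The binary logarithm of its number of passages is at least

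$$q\big(h-\log_2(2h+2)\big)=n-O(n\log\log n/\log n).\qquad∎$$

## 6 The number of real solutions at a fixed level

For $W=I$ and a central point with simple eigenvalues, (5) has $2^n$ real solutions at the corresponding level $t$. Turns such as those of Section 5 remove solutions in pairs. In this section we determine how many must remain, counting all real solutions whether or not they lie on $\Gamma$. Assumption A.3 is dropped.

Put $\chi_k=0$ if $n$ is even and $k$ is odd, and $\chi_k=\binom{\lfloor n/2\rfloor}{\lfloor k/2\rfloor}$ otherwise. This is the Euler characteristic of the Grassmannian of $k$-planes in $\mathbb R^n$, and $\sum_k\chi_k=2^{\lceil n/2\rceil}$. The *index* of a solution is the number of negative eigenvalues of $U$.

**Theorem 6.1** *i) Assume A.1, A.2 and A.4, and fix $t\ne0$. If $\chi_k>0$, then (5) has a real solution of index $k$. If all real solutions of index $k$ are regular, there are at least $\chi_k$ of them.*

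*ii) For every $n\ge3$ there are data satisfying A.1 and A.2, with $W$ arbitrarily close to $I$, such that at $t=1$ all real solutions are regular and exactly $\chi_k$ have index $k$, for every $k$.*

Part i) is a degree argument of the kind used by Eremenko and Gabrielov [7]. Part ii) needs a lemma. Divide the coordinates into pairs, with one coordinate left over if $n$ is odd. Let $\mathcal D\subset\mathcal S^n$ be the corresponding space of block diagonal matrices.

**Lemma 6.2** *For $n\ge3$ there are $E\in\mathcal D^\perp$, $G\in\mathcal D$ and a linear map $\Lambda:\mathcal D^\perp\to\mathcal D$ with the following property. If an involution $J\in\mathcal D$ commutes with $F=G+\Lambda(JEJ)$, then every block of $J$ is $\pm I$.*

*Proof.* Let $R$ be the plane rotation by $\pi/2$, and let $P=\operatorname{diag}(1,-1)$. A block $J_i\ne\pm I$ is a reflection. It commutes with a symmetric $F_i$ if and only if $F_i\bullet RJ_i=0$.

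We first obtain a coordinate $c$ whose block of $J$ must be $\pm I$. For odd $n$, take the leftover coordinate. For even $n$, let the $(1,2)$ block of $E$ be $I$. The same block of $JEJ$ is then $Z=J_1J_2$. With $Z^s$ the traceless symmetric part of $Z$, define

$$F_1=RZ^s+P/2,\qquad F_2=RZ^s+RP(Z-Z^s).$$

If exactly one of the two blocks, say $J_i$, is a reflection, then $Z=\pm J_i$ and $|F_i\bullet RJ_i|\ge1$. If both are reflections, then $Z^s=0$. In that case $[J_1,F_1]=0$ forces $J_1=\pm P$, and then $F_2=\pm RJ_2$ does not commute with $J_2$. So both blocks are $\pm I$, and we take $c$ in the first pair.

For each remaining pair $i$, let $E$ have entry $1$ between $c$ and the first coordinate of the pair. The part of column $c$ of $JEJ$ belonging to that pair is $z=\pm J_ie_1$. Define

$$F_i=R\begin{bmatrix}z_1&z_2\\z_2&-z_1\end{bmatrix}.$$

If $J_i$ is a reflection, then $F_i=\pm RJ_i$, which does not commute with it. ∎

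*Proof of Theorem 6.1.* Let $\Pi$ be the orthogonal projection onto $\ker\mathcal A$. On the invertible symmetric matrices of index $k$, consider the map

$$\Phi(U)=\big(\mathcal A(U^2)-b,\ \Pi(t^2U^{-1}WU^{-1}-C)\big).$$

Deform $(W,b,C)$ linearly to $(I,\mathcal AD,t^2D^{-1})$, where $D\succ0$ has simple eigenvalues. Strict feasibility is preserved. By (7), both $U$ and $U^{-1}=T/t$ stay bounded on the zero set, so the degree of $\Phi$ does not change.

At the end of the deformation, $\Phi$ is a function of $U^2$ with nonsingular derivative at $D$, and its zeros are the square roots of $D$. Order their eigenvalues so that $|u_1|<\dots<|u_n|$. Up to a common sign, the local degree is

$$\operatorname{sign}\prod_{i\le j}(u_i+u_j)=\prod_j(\operatorname{sign}u_j)^j.$$

The sum over the roots of index $k$ is the coefficient of $x^k$ in $\prod_{j=1}^n(1+(-1)^jx)$, which is $\pm\chi_k$. This proves i).

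For ii), let $D\succ0$ be scalar on each block, with distinct values on distinct blocks. Take $E,G,\Lambda$ from Lemma 6.2, and put $\mathcal L=\{Z+\eta\Lambda Z:Z\in\mathcal D^\perp\}$. Let $C=D^{-1}$ and $W=I+\epsilon E$, and let the primal affine space be

$$D^{1/2}(I+\epsilon\eta G+\mathcal L)D^{1/2}.$$

Assumption A.2 holds for small $\epsilon$. Linearizing (3) gives, uniformly over involutions $J$,

$$X(1,JWJ)=D+\epsilon D^{1/2}Y(J)D^{1/2}+O(\epsilon^2),$$

where $Y(J)-\eta G\in\mathcal L$ and $JEJ-Y(J)\in\mathcal L^\perp$. For $J\in\mathcal D$, the block diagonal part of $Y(J)$ is therefore $\eta(G+\Lambda(JEJ))+O(\eta^3)$. By Lemma 6.2 and compactness, we can fix $\eta>0$ so that this part commutes with $J$ only when all blocks of $J$ are $\pm I$.

Let $J_\epsilon$ solve (6), and suppose that $J_\epsilon\to J$ along a sequence $\epsilon\downarrow0$. Then $[J,D]=0$, so $J\in\mathcal D$. The diagonal blocks of $[J_\epsilon,D]$ vanish. Taking diagonal blocks in (6), dividing by $\epsilon$ and passing to the limit shows that $J$ commutes with the block diagonal part of $Y(J)$.

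All solutions thus approach the $2^{\lceil n/2\rceil}$ square roots of $D$ that are scalar on each block. These are regular solutions for $\epsilon=0$, by Theorem 4.1. For small $\epsilon$ there is exactly one solution near each of them, and it is regular. Exactly $\chi_k$ of them have index $k$. ∎

## 7 Concluding remarks

The examples of Section 5 have a unique nondegenerate optimal pair and a straight primal central path, and their weights are arbitrarily close to $I$. The exponential number of returns comes entirely from the indefinite square roots that appear after the first passage.

Several questions remain open. We have determined the exponential growth rate of the maximal number of passages, but not its exact value, and we give no estimate for $\epsilon_n$. The bound $2^{n-2}$ is proved only under the hypotheses of Theorem 5.1 i); we do not know whether degenerate problems can exceed it. We also do not know the best constant in Theorem 4.1 for $\kappa>3$. Finally, only feasible paths have been treated. The expansion (4) also holds for the infeasible paths of [12], but our global arguments use A.2.
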